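# Square-Root Lower Bounds on the Output Divergence of Good Quantum Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacity-achieving code with vanishing error for a finite-dimensional quantum channel has an output within relative entropy $o(n)$ of the optimal output state. We ask how close any code can come, allowing entangled and mixed codewords. We first consider channels that replace their input by a fixed state with positive probability. These include all channels with a positive definite Choi matrix, additive or not. For them, every code of positive rate with error bounded away from one has an output at relative entropy $\Omega(\sqrt n)$ from every permutation-invariant state, including the optimal one. If the error vanishes, the trace distance tends to one. We then find the exact constant for entanglement-breaking, depolarizing and erasure channels of positive capacity. Among capacity-achieving codes with error $\epsilon\in(0,1)$, the least relative entropy is $\sqrt{nV}\,\psi(\epsilon)+o(\sqrt n)$, where $V$ is the minimal dispersion and $\psi$ is an explicit Gaussian integral. The same formula holds for every additive channel of positive capacity when the codewords are separable.

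## I. Introduction

Han and Verdú [1] showed that, on a discrete memoryless channel, a capacity-achieving code with vanishing error has an output within relative entropy $o(n)$ of the capacity-achieving output. Shamai and Verdú [2] obtained similar statements for empirical distributions. Polyanskiy and Verdú [3] treated deterministic codes with a fixed maximal error, and Liu et al. [4] brought their bound to $nC-\log M_n+O(\sqrt n)$ for every such channel.

Aytekin et al. [5] carried this theory over to quantum channels. They proved that the optimal output $\bar\omega_n$ of $n$ channel uses is unique, and that the output $\omega_n$ of a capacity-achieving code with vanishing error satisfies
$$D(\omega_n\|\bar\omega_n)=o(n).\tag{1}$$
For product codewords and a fixed maximal error they obtained
$$D(\omega_n\|\bar\omega_n)\le\chi(\mathcal N^n)-\log M_n+O(\sqrt n).\tag{2}$$
Das [6] has since described the local marginals of such outputs for non-additive channels.

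These results are upper bounds. Particular codes for which convergence in trace distance fails are known, for channel coding [6] and for source coding [7]. They leave open whether a code designed for the purpose can have $D(\omega_n\|\bar\omega_n)\to0$. A partial answer comes from the identity
$$D(\omega_n\|\bar\omega_n)=\frac1{M_n}\sum_mD(\rho_m\|\bar\omega_n)-I(M;B^n),\tag{3}$$
where $\rho_m$ is the output for message $m$. If the channel is additive and all codewords are products of optimal letters, (3) is at least $nC-\log M_n$. This is $\Omega(\sqrt n)$ when the dispersion is positive and the error is below $1/2$ [8].

That argument does not cover other codes. Mixing or entangling the codewords lowers the first term of (3), so one may hope to fill the gap $nC-\log M_n$ with private randomness. The recent second-order converses for entangled codewords [9], [10] do not exclude this, since they bound only $M_n$.

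We show that the gap cannot be filled. Suppose that the channel replaces its input by a fixed state with probability $\eta\in(0,1)$. Then every code of rate $R>0$ and average error $\epsilon\in(0,1)$ satisfies
$$D(\omega_n\|\bar\omega_n)\ge R\sqrt{\frac{n\eta}{1-\eta}}\,\psi(\epsilon)-o(\sqrt n),\tag{4}$$
with $\psi>0$ defined in (7). Additivity is not needed, and the erasure channel attains (4) at capacity. For entanglement-breaking, depolarizing and erasure channels with $C>0$, the least divergence among all capacity-achieving codes with error $\epsilon$ is
$$\sqrt{nV}\,\psi(\epsilon)+o(\sqrt n).\tag{5}$$
We are not aware of (5) in the literature even for classical channels with stochastic encoders.

Both results come from anti-concentration of the information spectrum. The closest earlier work concerns Talagrand's convolution conjecture [11]–[13] and the logarithmic second-moment bound of Song et al. for depolarizing outputs [9, Lemma 14]. Those estimates are relative to the product state fixed by the noise, and in those cases they already point to the order $\sqrt n$. Here $\bar\omega_n$ need be neither a fixed point nor a product, and we need sharp constants. For (4) we adapt hypercontractivity for erasures, as in Bao et al. [14], to a de Finetti reference state. For (5) we prove that the limiting spectrum near capacity has an independent Gaussian summand, in the spirit of Hájek's convolution theorem [15].

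## II. Problem Formulation

All spaces are finite-dimensional and logarithms are natural. The channel is $\mathcal N:\mathcal D(\mathcal H_A)\to\mathcal D(\mathcal H_B)$, with $d=|\mathcal H_B|$, tensor powers $\mathcal N^n$, Holevo information $\chi$ and classical capacity $C$. We call it additive if $C=\chi$. For a state $\rho$ on $n$ sites, $\rho_T$, $\rho_i$ and $\rho_{-i}$ are the marginals on a set $T$, on site $i$, and on all sites but $i$. Spectral projectors are written $\{O\ge y\}$.

An $(n,M,\epsilon)$ code consists of arbitrary states $\alpha_1,\dots,\alpha_M$ on $\mathcal H_A^{\otimes n}$ and a decoding POVM with average error at most $\epsilon$. Stochastic encoders are included, since the $\alpha_m$ may be mixed. We put
$$\rho_m=\mathcal N^n(\alpha_m),\qquad\omega_n=\frac1M\sum_m\rho_m.$$
A *block code* has product codewords. A *separable code* has codewords that are mixtures of product states. A sequence of codes is *good* if $\frac1n\log M_n\to C$; its error is specified separately.

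The average output $\bar\omega_n$ of an ensemble attaining $\chi(\mathcal N^n)$ is unique [5, Lemma 3]. It is therefore permutation invariant. Write $\sigma=\bar\omega_1$, so that $\bar\omega_n=\sigma^{\otimes n}$ for additive channels. By [16], or [5, Lemma 2],
$$g(\alpha):=\chi-D(\mathcal N(\alpha)\|\sigma)\ge0\tag{6}$$
for every input $\alpha$. All outputs are thus supported within the support of $\sigma$, and we assume $\sigma>0$.

If $g(\alpha)=0$, we call $\alpha$ and $\mathcal N(\alpha)$ *peripheral*. By (6) and strict convexity of $D(\cdot\|\sigma)$, all states supported within the support of a peripheral input have the same output.

**Definition 1 (Minimal dispersion [8]).** For a peripheral output $W$, let $v(W)=\operatorname{Tr}W(\log W-\log\sigma)^2-\chi^2$. Then $V$ is the minimum of $\sum_xp_xv(W_x)$ over ensembles of peripheral outputs with mean $\sigma$.

**Definition 2 (Replacer component).** The channel has a replacer component of weight $\eta$ if $\mathcal N=(1-\eta)\mathcal N'+\eta\mathcal R$, where $\mathcal N'$ is a channel and $\mathcal R$ outputs a fixed state.

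The largest such $\eta$ is the quantum Doeblin coefficient [17]. It is positive whenever the Choi matrix is positive definite.

Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. With $z_\epsilon=\Phi^{-1}(1-\epsilon)$, define
$$\psi(\epsilon)=\mathbb E(G+z_\epsilon)_+=\int_0^\infty\Phi(z_\epsilon-y)\,dy=\varphi(z_\epsilon)+(1-\epsilon)z_\epsilon.\tag{7}$$
As $\epsilon\to0$, we have $\psi(\epsilon)\sim\sqrt{2\log(1/\epsilon)}$.

## III. Preliminaries

For a state $\rho$ on $n$ sites and a one-site state $\kappa>0$,
$$\rho\le d\|\kappa^{-1}\|\,\rho_{-i}\otimes\kappa,\qquad\sum_iD(\rho\|\rho_{-i}\otimes\kappa)\ge D(\rho\|\kappa^{\otimes n}).\tag{8}$$
The first inequality follows from a Weyl twirl of site $i$, and the second from strong subadditivity.

Unless stated otherwise, logarithms are set to zero on kernels, so $\rho^{\mathrm iu}$ is unitary. Part (c) of the next lemma is a quantitative form of Petz's equality condition, proved by the method of [19], [20].

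**Lemma 1.** *Let $\rho\le K\rho'$ be states, $k=1+\log K$ and $\ell=\log\rho-\log\rho'$. There is an absolute constant $c$ such that the following hold.*

*(a) For $0<\beta\le1/2$, $\operatorname{Tr}\rho^{1-\beta}\rho'^\beta\le1-\beta D(\rho\|\rho')+c\beta^2k^2$.*

*(b) $\|\ell\rho^{1/2}\|_2\le ck$, and $\|(\rho'^{-\mathrm iu}\rho^{\mathrm iu}-1-\mathrm iu\ell)\rho^{1/2}\|_2\le cu^2k^2$ for real $u$.*

*(c) For a subsystem $F$, let $\ell_F=\log\rho_F-\log\rho'_F$ and $\delta=D(\rho\|\rho')-D(\rho_F\|\rho_F')$. For every $b>1$,*
$$\|(\ell-\ell_F)\rho^{1/2}\|_2\le\sqrt{2\delta\log b}+4\sqrt{K/b}.$$

**Proof:** Let $(r_a,e_a)$ and $(r'_b,e'_b)$ be eigensystems of $\rho$ and $\rho'$. The Nussbaum–Szkoła variable $N$ [18] equals $\log(r_a/r'_b)$ with probability $r_a|\langle e_a,e'_b\rangle|^2$. It satisfies
$$\mathbb EN=D(\rho\|\rho'),\qquad\mathbb Ee^{N}=\operatorname{Tr}\rho^2\rho'^{-1}\le K,\qquad\mathbb Ee^{-N}\le1.$$
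Hence $\mathbb EN^4=O(k^4)$ and $\mathbb E[N^2\max(1,e^{-N/2})]=O(k^2)$. The left side of (a) is $\mathbb Ee^{-\beta N}$. The norms in (b) are the $L^2$ norms of $N$ and of $e^{\mathrm iuN}-1-\mathrm iuN$. Taylor's theorem gives both parts.

For (c), let $\Delta(Z)=\rho'Z\rho^{-1}$ act on the Hilbert–Schmidt space of operators vanishing on $\ker\rho$, and define $\Delta_F$ likewise. The map $\iota:Z\rho_F^{1/2}\mapsto Z\rho^{1/2}$ is an isometry with $\iota^\dagger\Delta\iota\le\Delta_F$. Put
$$w_t=(t+\Delta)^{-1}\rho^{1/2}-\iota(t+\Delta_F)^{-1}\rho_F^{1/2}.$$
Expanding $\langle w_t,(t+\Delta)w_t\rangle$ gives
$$t\|w_t\|_2^2\le\langle\rho^{1/2},(t+\Delta)^{-1}\rho^{1/2}\rangle-\langle\rho_F^{1/2},(t+\Delta_F)^{-1}\rho_F^{1/2}\rangle.$$
Since $-\log y=\int_0^\infty[(t+y)^{-1}-(t+1)^{-1}]\,dt$, we obtain
$$\int_0^\infty t\|w_t\|_2^2\,dt\le\delta,\qquad\int_0^\infty w_t\,dt=(\ell-\ell_F)\rho^{1/2}.$$
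The integrand for $-\log y$ has modulus at most $|y^{-1/2}-y^{1/2}|/(2\sqrt t(1+t))$. Therefore $\|w_t\|_2\le\sqrt K/(\sqrt t(1+t))$. Use this bound outside $[1/b,b]$ and Cauchy–Schwarz inside. ∎

We use two reference states $\tau$, each with a twirl $\rho\mapsto\hat\rho$.

- The *product reference* is $\tau=\sigma^{\otimes n}$. Here $\hat\rho$ is the pinching of $\rho$ to the eigenspaces of $\tau$.
- The *symmetric reference* is $\tau=\zeta_n=\int\kappa^{\otimes n}d\kappa$, with the Hilbert–Schmidt probability measure. Here $\hat\rho=\int U^{\otimes n}\rho\,U^{\dagger\otimes n}dU$.

In both cases the twirl commutes with partial traces. It is the trace-preserving conditional expectation onto an algebra $\mathcal A$ in which $\tau$ is central. In the second case $\mathcal A$ is spanned by the permutations.

Put $P_n=(n+1)^{d^2}$. The pinching inequality and the Schur–Weyl dimension bounds give $\rho\le P_n\hat\rho$. Moreover, every permutation-invariant state satisfies $\theta\le P_n\zeta_n$ [21].

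**Definition 3 (Information density).** Let $L_\rho=\log\hat\rho-\log\tau$, with the value $-\infty$ on $\ker\hat\rho$. We also regard $L_\rho$ as the random outcome of measuring this observable on $\rho$. For a code, $L$ denotes $L_{\rho_m}$ with $m$ uniform.

Directly from the definition, $\operatorname{Tr}\tau\{L_\rho\ge y\}\le e^{-y}$ and $\Pr[L_\rho\le-y]\le e^{-y}$.

**Lemma 2.** *Let $\rho_1,\dots,\rho_M$ have mean $\omega$, and take either reference.*

*(a) If a POVM identifies $m$ with average probability $p$, then*
$$\sqrt p\le\Pr[L\ge\log M-y]^{1/2}+(P_ne^{-y})^{1/2}.$$

*(b) For every state $\theta\le P_n\tau$,*
$$\tfrac12\|\omega-\theta\|_1\ge\Pr[L\ge\log M+y]-P_ne^{-y},$$
$$D(\omega\|\theta)\ge(1-\tfrac1n)\,\mathbb E(L-\log M)_+-\log(nP_n).$$

**Proof:** (a) Let $\Pi_m=\{L_{\rho_m}<\log M-y\}$, so that $\Pi_m\rho_m\Pi_m\le P_nMe^{-y}\tau$. For the POVM element $E_m$,
$$\|E_m^{1/2}\rho_m^{1/2}\|_2\le\|(1-\Pi_m)\rho_m^{1/2}\|_2+(P_nMe^{-y}\operatorname{Tr}\tau E_m)^{1/2}.$$
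Take the root mean square over $m$.

(b) Let $\Pi(y)$ project onto the span of the ranges of the projectors $\{L_{\rho_m}\ge\log M+y\}$. Then $\operatorname{Tr}\omega\Pi(y)\ge\Pr[L\ge\log M+y]$. Rank is subadditive within each eigenspace of $\tau$, so $\operatorname{Tr}\tau\Pi(y)\le e^{-y}$. This proves the first bound.

The $\Pi(y)$ are nested. Hence $O=(1-\frac1n)\int_0^\infty\Pi(y)\,dy$ satisfies $\operatorname{Tr}\tau e^O\le n$. Now apply $D(\omega\|\theta)\ge\operatorname{Tr}\omega O-\log\operatorname{Tr}\theta e^O$. ∎

By (a), decoding requires $L$ to reach about $\log M$. By (b), any excess over $\log M$ is visible in the average output. It remains to show that $L$ cannot concentrate at $\log M$.

## IV. Results

### A. Channels with a Replacer Component

**Theorem 1.** *Let $\mathcal N$ have a replacer component of weight $\eta\in(0,1)$. Consider $(n,M_n,\epsilon_n)$ codes with $\liminf\frac1n\log M_n\ge R>0$, $\epsilon_n\to\epsilon\in[0,1)$ and $\log(1/\epsilon_n)=o(n)$. For all permutation-invariant states $\theta_n$, and in particular for $\theta_n=\bar\omega_n$,*
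$$D(\omega_n\|\theta_n)\ge(1-o(1))\,R\sqrt{\frac{n\eta}{1-\eta}}\;\psi(\epsilon_n),$$
$$\tfrac12\|\omega_n-\theta_n\|_1\ge1-\epsilon-o(1).$$

The condition on $\log(1/\epsilon_n)$ can always be met by enlarging $\epsilon_n$.

The idea is that a code for such a channel also tolerates about $\sqrt n$ extra erasures, while erasures reduce the information density proportionally. We prove the second fact first for product references. The argument is a discrete form of Gross's method; compare [14].

**Lemma 3.** *Let $\kappa>0$, and let the state $\nu\le e^a\kappa^{\otimes n}$ commute with $\kappa^{\otimes n}$. Put $f_T=\nu_T(\kappa^{\otimes T})^{-1}$ and $k=1+\log(d\|\kappa^{-1}\|)$. If $T$ is uniform among the sets of size $n-j$ and $0<s\le1$, then*
$$\log\mathbb E_T\operatorname{Tr}\nu_Tf_T^s\le sa\,e^{-j/((1+s)n)}+cjs^2k^2.$$

**Proof:** Each $\nu_T$ commutes with $\kappa^{\otimes T}$. The function $\Lambda_T(r)=\log\operatorname{Tr}\nu_Tf_T^r$ is convex, with $\Lambda_T(0)=0$ and $\Lambda_T'(0)=D(\nu_T\|\kappa^{\otimes T})\ge0$.

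Fix $T$ and $0<r\le s$. Put $\beta=r/(1+r)$ and $\tilde\nu=e^{-\Lambda_T(r)}\nu_Tf_T^r$. For $i\in T$, the map $\mathcal E(Z)=\operatorname{Tr}_i\kappa_i^{1/2}Z\kappa_i^{1/2}$ is unital and completely positive, and $f_{T\setminus i}=\mathcal E(f_T)$. Operator concavity of $y^{1/(1+r)}$ and operator monotonicity of $y^r$ give $f_{T\setminus i}^r\le\mathcal E(f_T^{1+r})^\beta$. Hence
$$e^{\Lambda_{T\setminus i}(r)}\le\operatorname{Tr}\nu_T\,\mathcal E(f_T^{1+r})^\beta=e^{\Lambda_T(r)}\operatorname{Tr}\tilde\nu^{1-\beta}(\tilde\nu_{-i}\otimes\kappa)^\beta.$$
By (8) and convexity of $\Lambda_T$,
$$\sum_{i\in T}D(\tilde\nu\|\tilde\nu_{-i}\otimes\kappa)\ge D(\tilde\nu\|\kappa^{\otimes T})=(1+r)\Lambda_T'(r)-\Lambda_T(r)\ge\Lambda_T'(r).$$
Lemma 1(a) now gives, with $q=e^{-1/((1+s)n)}$,
$$\log\frac1{|T|}\sum_{i\in T}e^{\Lambda_{T\setminus i}(r)}\le\Lambda_T(r)-\frac\beta{|T|}\Lambda_T'(r)+cs^2k^2\le\Lambda_T(qr)+cs^2k^2.$$
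The last step uses convexity, monotonicity and $0\le r-\beta/|T|\le qr$. Iterate $j$ times and use $\Lambda_{[n]}(r)\le ra$. ∎

**Lemma 4.** *Use the symmetric reference on every set of sites. Fix $\gamma>0$, and let $b=O(n)$, $t\to0$ and $nt\ge n^{1/3}$. Let $T$ omit each site independently with probability $t$. Uniformly over states $\rho$,*
$$\Pr[L_\rho\ge(1+t)b-\gamma nt]\ge\mathbb E_T\Pr[L_{\rho_T}\ge b]-o(1).$$

**Proof:** Put $a=(1+t)b-\gamma nt$ and $\Pi_T=\{L_{\rho_T}\ge b\}\in\mathcal A$. It suffices to show that $\mathbb E_T\operatorname{Tr}\hat\rho\{L_\rho<a\}\Pi_T\to0$.

Use the Schur–Weyl decomposition $\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, in which $\mathcal A$ acts on the second factors. Then
$$\hat\rho\{L_\rho<a\}=\bigoplus_\lambda m_\lambda\frac I{\dim\mathcal Q_\lambda}\otimes\mu_\lambda,\qquad m_\lambda\mu_\lambda\le\frac{e^aI}{\dim\mathcal P_\lambda},$$
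with states $\mu_\lambda$. Blocks with $m_\lambda<1/(nP_n)$ contribute at most $1/n$ in total. Fix any other block.

Its maximally mixed state is permutation invariant, so $\zeta_n$ gives the block weight at least $1/P_n$. Some $\kappa_0^{\otimes n}$ therefore does the same. Let $\kappa=(n\kappa_0+I/d)/(n+1)$. On this block, $\kappa^{\otimes n}$ equals $w\,\kappa_\lambda\otimes I/\dim\mathcal P_\lambda$, where $\kappa_\lambda$ is a state and $w\ge1/(eP_n)$.

The state $\nu=\kappa_\lambda\otimes\mu_\lambda$ agrees on $\mathcal A$ with the normalized block. It commutes with $\kappa^{\otimes n}$ and satisfies $\nu\le e^{a+O(\log n)}\kappa^{\otimes n}$.

Let $b'=b-\log(nP_n)$ and $s=(\log n)^{-3}$. Splitting $\nu_T$ at $f_T=e^{b'}$ gives
$$\operatorname{Tr}\nu\Pi_T\le e^{b'}\operatorname{Tr}\kappa^{\otimes T}\Pi_T+e^{-sb'}\operatorname{Tr}\nu_Tf_T^s.$$
The first term is at most $1/n$, because $\kappa^{\otimes T}\le P_n\zeta_{|T|}$. With probability $1-o(1)$, the number of omitted sites is $j=(1+o(1))nt$. For such $j$, Lemma 3 with $k=O(\log n)$ bounds the logarithm of the conditional mean of the second term by
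$$s\,[(1-t)a-b+o(nt)]=-(\gamma-o(1))\,snt.$$
This tends to $-\infty$. ∎

**Proof of Theorem 1:** Since $1-\epsilon_n\le d^n/M_n$, we have $\log M_n=O(n)$.

Let $e(S)\in[0,1]$ be the average error when $\mathcal R$ acts on the sites in $S$ and $\mathcal N'$ acts on the others. Then $\mathbb E_\mu e\le\epsilon_n$, where $\mu$ is the Bernoulli($\eta$) product law. A receiver that holds only the sites in $T$ can put the output of $\mathcal R$ on the missing sites and use the original decoder. Averaged over $T$, it succeeds with probability
$$p(t)=1-\mathbb E_{\mu'}e,$$
where $\mu'$ is the Bernoulli($\eta+t(1-\eta)$) product law.

Apply Lemma 2(a) to each $T$, and then Lemma 4 to each message with $b=\log M_n-n^{1/4}$. For small fixed $\gamma>0$, and any $t\to0$ with $nt\ge n^{1/3}$, this gives
$$\Pr[L\ge\log M_n+(R-2\gamma)nt]\ge p(t)-o(1).\tag{9}$$

For $t=n^{-2/3}$ we have $\|\mu-\mu'\|_1\to0$, so $p(t)\ge1-\epsilon-o(1)$. Lemma 2(b) yields the bound on the trace distance.

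For the relative entropy, take $t=y\sqrt{\eta/((1-\eta)n)}$. This shifts the mean of $|S|$ by $y$ standard deviations.

Suppose first that $\epsilon>0$, and fix $y>0$. The Neyman–Pearson lemma and the central limit theorem give $p(t)\ge\Phi(z_\epsilon-y)-o(1)$. Integrating (9) over $y$ with Fatou's lemma,
$$\liminf\frac{\mathbb E(L-\log M_n)_+}{\sqrt n}\ge(R-2\gamma)\sqrt{\frac\eta{1-\eta}}\,\psi(\epsilon).$$

If $\epsilon=0$, take $y=(1-\gamma)\sqrt{2\log(1/\epsilon_n)}$, which is $o(\sqrt n)$ and asymptotic to $(1-\gamma)\psi(\epsilon_n)$. Under $\mu'$, the variable $\log(\mu'/\mu)$ has mean $(1+o(1))y^2/2$ and variance $O(y^2)$. It is therefore below $(1-\gamma)\log(1/\epsilon_n)$ with probability $1-o(1)$. Hence $1-p(t)\le\epsilon_n^\gamma+o(1)$, and (9) gives $\mathbb E(L-\log M_n)_+\ge(R-2\gamma-o(1))nt$.

In both cases, apply Lemma 2(b) and let $\gamma\to0$. ∎

### B. The Least Divergence of Good Codes

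From here on we use the product reference $\tau=\sigma^{\otimes n}$. Lemma 1(b), applied to $\rho\le P_n\hat\rho$, shows that for $u=O(n^{-1/2})$,
$$\|(e^{\mathrm iuL_\rho}-\tau^{-\mathrm iu}\rho^{\mathrm iu})\rho^{1/2}\|_2=O(n^{-1/2}\log n).\tag{10}$$

Achievability combines two standard random-coding estimates [22], [23].

**Theorem 2.** *Let $\mathcal N$ be additive with $C>0$, and let $\epsilon\in(0,1)$. There are block codes with pure codewords and maximal error at most $\epsilon$ such that*
$$\log M_n=nC-\sqrt{nV}z_\epsilon+o(\sqrt n),\qquad D(\omega_n\|\bar\omega_n)\le\sqrt{nV}\,\psi(\epsilon)+o(\sqrt n).$$

**Proof:** Fix $\gamma>0$ and take $M=\lceil\exp(nC-\sqrt{nV}z_\epsilon-\gamma\sqrt n)\rceil$. Draw all letters independently from an ensemble of pure inputs attaining $V$.

For a product output, $\operatorname{Tr}\rho^{1+\mathrm iu}\tau^{-\mathrm iu}$ is the characteristic function of a sum of independent Nussbaum–Szkoła variables, each of mean $C$. By (10), $(L_{\rho_m}-nC)/\sqrt n$ tends in law to $\sqrt VG$ for codewords of typical composition. Its second moment is bounded, by Lemma 1(b).

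Let $\Pi_m=\{L_{\rho_m}\ge\log M+n^{1/4}\}$. By the Hayashi–Nagaoka inequality [22], for every $r>0$ the square-root measurement errs on message $m$ with probability at most
$$(1+r)\operatorname{Tr}\rho_m(1-\Pi_m)+(2+r+r^{-1})\sum_{m'\ne m}\operatorname{Tr}\rho_m\Pi_{m'}.$$
For typical codewords the first trace has a limit strictly below $\epsilon$. The sum has mean at most $e^{-n^{1/4}}$. Taking $r$ small shows that, with probability $1-o(1)$, all but $o(M)$ messages have error at most $\epsilon$.

Next, $D(\omega_n\|\tau)\le D(\hat\omega_n\|\tau)+\log P_n$. Operator concavity and monotonicity of the logarithm give, as in [23],
$$\mathbb E D(\hat\omega_n\|\tau)\le\mathbb E\operatorname{Tr}\hat\rho_1[\log(\tau+\hat\rho_1/M)-\log\tau]=\mathbb E\log(1+e^{L_{\rho_1}}/M).$$
The right side is at most $\sqrt n(\sqrt V\psi(\epsilon)+\gamma+o(1))$. With probability at least $\gamma/(1+\gamma)$, the divergence is at most $1+\gamma$ times its mean.

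Fix a codebook with both properties and delete the bad messages. By (3) for a two-element ensemble, the new output $\omega'$ satisfies $(1-o(1))D(\omega'\|\tau)\le D(\omega_n\|\tau)+\log2$. Finally, let $\gamma\to0$ slowly. ∎

The converse needs a measure of how far the empirical output is from $\sigma$. For a Hermitian Hilbert–Schmidt orthonormal basis $\{O_k\}$ of one-site operators, put
$$Y_n=\sum_k\Big(\frac1n\sum_iO_{k,i}-\operatorname{Tr}\sigma O_k\Big)^2,$$
where $O_{k,i}$ is $O_k$ on site $i$. These operators are uniformly bounded. They do not depend on the basis, and conjugating the basis by $\sigma^{\mathrm it}$ shows that $Y_n$ commutes with $\tau$.

The following theorem is proved in the Appendix.

**Theorem 3.** *Let $\rho_n=\mathcal N^n(\alpha_n)$ satisfy $\operatorname{Tr}\rho_nY_n\to0$. Assume that*

*(a) every $\alpha_n$ is a mixture of product states, or*

*(b) $\mathcal N$ is entanglement breaking, or depolarizing and not the identity.*

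*Let $a_n/n\to\chi>0$. Every subsequential limit in law on $[-\infty,\infty]$ of $(L_{\rho_n}-a_n)/\sqrt n$ has the form $Z'+\sqrt VG$, with $Z'\in[-\infty,\infty]$ independent of $G$.*

**Theorem 4.** *Let $\mathcal N$ be additive with $C>0$, and let $\epsilon\in(0,1)$. Consider a good sequence of $(n,M_n,\epsilon)$ codes. If the codes are separable, or if $\mathcal N$ is entanglement breaking or depolarizing, then*
$$D(\omega_n\|\bar\omega_n)\ge\sqrt{nV}\,\psi(\epsilon)-o(\sqrt n).$$

**Proof:** We may assume $V>0$, which excludes the identity channel. We may also restrict to a subsequence on which $D(\omega_n\|\tau)=O(\sqrt n)$.

Under $\tau$, a fixed deviation of $\frac1n\sum_iO_{k,i}$ from its mean has exponentially small probability. By data processing it has vanishing probability under $\omega_n$, so $\operatorname{Tr}\omega_nY_n\to0$. All but a vanishing fraction of the messages thus satisfy $\operatorname{Tr}\rho_mY_n\le(\operatorname{Tr}\omega_nY_n)^{1/2}$.

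Fix $y>0$ and let $\Theta_y(p)=\Phi(\Phi^{-1}(p)-y)$. This function is continuous, increasing and convex on $[0,1]$, since its derivative is $\exp(y\Phi^{-1}(p)-y^2/2)$. A variable $Z=Z'+\sqrt VG$ has no finite atoms, and Jensen's inequality gives
$$\Pr[Z\ge y\sqrt V]=\mathbb E\,\Theta_y\big(\Phi(Z'/\sqrt V)\big)\ge\Theta_y(\Pr[Z\ge0]).$$
Consequently, uniformly over the messages just selected,
$$\Pr[L_{\rho_m}\ge\log M_n+y\sqrt{nV}]\ge\Theta_y\big(\Pr[L_{\rho_m}\ge\log M_n-n^{1/4}]\big)-o(1).$$
Indeed, a violating sequence of messages would have a subsequence converging in law, contradicting Theorem 3 with $a_n=\log M_n$.

Average over $m$, and use convexity and Lemma 2(a). This gives
$$\Pr[L\ge\log M_n+y\sqrt{nV}]\ge\Phi(z_\epsilon-y)-o(1).$$
Integrate over $y$ with Fatou's lemma and apply Lemma 2(b). ∎

**Corollary 1.** *Let $\mathcal N$ be an entanglement-breaking, depolarizing or erasure channel with $C>0$. For $\epsilon\in(0,1)$, under either the average or the maximal error criterion,*
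$$\min_{\text{good sequences with error}\le\epsilon}\ \liminf_{n\to\infty}\frac{D(\omega_n\|\bar\omega_n)}{\sqrt n}=\sqrt V\,\psi(\epsilon).$$
*Suppose also that $V>0$. Then good codes with vanishing error and $D(\omega_n\|\bar\omega_n)\le b_n$ for all large $n$ exist if and only if $b_n/\sqrt n\to\infty$.*

**Proof:** These channels are additive [24]–[26], so Theorem 2 applies. Theorem 4 is the converse for the first two classes. For erasure probability $\eta\in(0,1)$,
$$C=(1-\eta)\log|\mathcal H_A|,\qquad V=\eta(1-\eta)\log^2|\mathcal H_A|=\frac{C^2\eta}{1-\eta},$$
so Theorem 1 is the converse. In the last claim, necessity holds because $\psi(\epsilon)\to\infty$ as $\epsilon\to0$. Sufficiency follows by letting $\epsilon\to0$ slowly in Theorem 2. ∎

**Remark 1.** By Theorem 4, the codes of Theorem 2 satisfy
$$D(\omega_n\|\bar\omega_n)=nC-\log M_n+\sqrt{nV}\,(\varphi(z_\epsilon)-\epsilon z_\epsilon)+o(\sqrt n).$$
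The factor $\varphi(z_\epsilon)-\epsilon z_\epsilon=\mathbb E(G-z_\epsilon)_+$ is positive. A positive term of order $\sqrt n$ is therefore necessary in (2) for every additive channel with $V>0$. The correction terms in [5, Lemma 4] are printed with a negative sign; Theorem 2 of that paper yields the positive sign.

**Remark 2.** Some assumption on the noise is necessary. An orthonormal basis sent through the identity channel has zero error and zero divergence. Our results do not cover entangled codewords on channels that have no replacer component and are not entanglement breaking, such as amplitude damping.

## V. Appendix: Proof of Theorem 3

We work along the given subsequence and drop the index $n$ from states. Let $\mu$ be the restriction of the limit law to $\mathbb R$. Mass at $\pm\infty$ can be assigned to $Z'$. It therefore suffices to show that $\mu$ is the convolution of a finite positive measure with the law of $\sqrt VG$. We may assume $\mu\ne0$.

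If $J=\bigotimes_iJ_i$ is a product of Stinespring isometries and $Q_i=1-J_iJ_i^\dagger$, then
$$1-JJ^\dagger\le\sum_iQ_i.\tag{11}$$
Moreover, $Q_iOJ=0$ whenever $O$ does not act on site $i$. The projector $JJ^\dagger$ is also central to the strong converses in [27].

### A. Reduction to Nearly Optimal Outputs

We show that one may assume
$$D(\rho\|\tau)\ge n\chi-o(n).\tag{12}$$

Let $\Psi=J\xi$, where $\xi$ purifies the input. Put $h(y)=(1-|y-a_n|n^{-3/4})_+$. Then
$$\|Q_ih(L_\rho)\Psi\|^2\le\operatorname{Tr}\hat\rho\,\big(h(L_\rho)-h(L_{\rho_{-i}})\big)^2\le n^{-3/2}\,\mathbb EN^2=O(n^{-3/2}).$$
Here $N$ is the Nussbaum–Szkoła variable of $(\hat\rho,\hat\rho_{-i}\otimes\sigma)$. For the second inequality, choose both eigenbases to diagonalize $\tau$. On every non-orthogonal pair of eigenvectors, the values of the two densities then differ by $N$. The last step uses (8) and Lemma 1(b).

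By (11), the unnormalized input $J^\dagger h(L_\rho)\Psi$ has an output $\rho'$ with
$$\|\hat\rho'-h(L_\rho)^2\hat\rho\|_1\to0.\tag{13}$$
In case (a), apply this construction to the channel that measures a classical label and sends the corresponding letter through $\mathcal N$. The estimates do not depend on the number of labels, and $\rho'$ again comes from a separable input.

For $\nu\ge0$ in $\mathcal A$ with trace at most one, let $F_\nu(y)=\operatorname{Tr}\nu\{\nu>e^y\tau\}$. Then
$$F_\nu(y+\log n)-1/n\le\operatorname{Tr}(\nu-e^y\tau)_+\le F_\nu(y),$$
and the middle term is 1-Lipschitz in trace norm. The density of $h(L_\rho)^2\hat\rho$ is $L_\rho+2\log h(L_\rho)$, and the part where $h<1/n$ has weight at most $n^{-2}$.

By (13), the law of the density of $\rho'$ thus agrees with the law of $L_\rho$ weighted by $h^2$, up to shifts $O(\log n)$ and errors $o(1)$ in the tail functions. Also, $h\to1$ on every window $a_n+O(\sqrt n)$.

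Pass to a subsequence with $\operatorname{Tr}\rho'\to w\ge\mu(\mathbb R)>0$. The normalized state $\rho'/\operatorname{Tr}\rho'$ has three properties.

- The finite part of its limit law is $\mu/w$.
- Its expectation of $Y_n$ vanishes, by (13), $Y_n\in\mathcal A$ and $h^2\le1$.
- Its density exceeds $a_n-2n^{3/4}$ with probability $1-o(1)$.

For every state, $D(\rho\|\tau)\ge\mathbb EL_\rho$, and the negative part of $L_\rho$ has mean at most one. The third property therefore gives (12). We replace $\rho$ by this state.

### B. Conditioning Makes the Marginals Nearly Peripheral

We construct a finite decomposition
$$\rho=\sum_xp_x\rho^x,\qquad\rho^x=\Big(\bigotimes_i\mathcal N_i^x\Big)(\alpha^x),$$
with channels $\mathcal N_i^x$ and possibly entangled inputs $\alpha^x$, such that
$$\mathbb E_{x,i}\big[\|\mathcal N_i^x-\mathcal N\|_\diamond+g(\alpha_i^x)\big]\to0.\tag{14}$$
Here $x\sim p$ and $i$ is uniform. In case (a), take the given mixture of products; then (14) follows from (12) and convexity.

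For case (b) we use the following claim. There is $c_0>0$ such that every one-site input $\alpha_A$ admits a POVM, with outcome $X$, for which every extension $\alpha_{AF}$ satisfies
$$H(BF)\ge H(B)+H(F|X)-(1-c_0)\,g(\alpha_A).\tag{15}$$

For an entanglement-breaking channel, take the measurement in its measure-and-prepare form. Data processing gives (15) with $c_0=1$.

Now let $\mathcal N=q\,\mathrm{id}+(1-q)\mathcal R$, where $\mathcal R$ outputs $I/d$ and $0<q<1$. The values $q\le0$ are entanglement breaking. We use a variant of King's decomposition [25].

Let $\mathsf Z$ dephase in an eigenbasis of $\alpha_A$. Let $\mathsf X$ dephase in the basis $\{e_j\}$ obtained from the associated Fourier basis by multiplying the coordinates by independent uniform cube roots of unity. Averaging the phases gives $\mathbb E\mathsf X=\mathcal R+(\mathrm{id}-\mathsf Z)/d$. With $\mathcal M=q\,\mathrm{id}+(1-q)\mathsf X$, it follows that
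$$\mathcal N=(1-c_0)\,\mathbb E\mathcal M+c_0\,\mathcal N\mathsf Z,\qquad c_0=\frac{1-q}{1+(d-1)q}.$$

The diagonal of $\alpha_A$ in the basis $\{e_j\}$ is uniform. So $\alpha_{AF}$ has a purification $d^{-1/2}\sum_je_j\otimes\phi_j$ with unit vectors $\phi_j$. Consider the isometry $e_j\mapsto e_j\otimes\phi_j$, followed by discarding the purifier. It maps $I/d$ to $\mathsf X(\alpha_{AF})$, and it maps the depolarized uniform superposition of the $e_j$ to $\mathcal M(\alpha_{AF})$. By data processing,
$$\log d+H(F|X)-H(\mathcal M(\alpha_{AF}))=D\big(\mathcal M(\alpha_{AF})\|\mathsf X(\alpha_{AF})\big)\le\chi,$$
where $X$ is the outcome in the basis $\{e_j\}$.

The term $\mathcal N\mathsf Z$ is entanglement breaking and has the same $B$ marginal as $\mathcal N$. Also, $\log d-\chi=H(B)-g(\alpha_A)$. Concavity of entropy now proves (15), with $X$ recording both the random choice of basis and the outcome.

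For an input $\alpha$ on $k$ sites, let $\delta(\alpha)=k\chi-D(\mathcal N^k(\alpha)\|\sigma^{\otimes k})$. Take $F$ in (15) to be the outputs other than $i$. This gives
$$\delta(\alpha)\ge c_0\,g(\alpha_i)+\mathbb E_X\,\delta(\alpha^X_{-i}).$$

Measure the inputs successively in a uniformly random order, a device also used in [10]. Let $g_j$ be the mean of $g$ over the unmeasured sites after $j$ steps. By (12), $c_0\sum_{j<n}g_j\le\delta_n$ for some $1\le\delta_n=o(n)$. With $m=\lceil\sqrt{n\delta_n}\rceil=o(n)$, some $j<m$ therefore has $g_j=o(1)$. We stop after $j$ steps. It remains to carry out these measurements without changing $\rho$.

An entanglement-breaking channel performs them itself. Let $x$ record the $j$ sites and their outcomes. On those sites, let $\mathcal N_i^x$ output the prepared state, and elsewhere let $\mathcal N_i^x=\mathcal N$.

For the depolarizing channel, write $\mathcal N=(1-r)\mathcal N'+r\mathcal R$ with $r=2m/n$, so that $\mathcal N'\to\mathcal N$. The set $S$ of replaced sites has at least $j$ elements with probability $1-o(1)$. When it does, measure $j$ of these discarded inputs, chosen in random order. The resulting ordered tuple is uniform. Let $x$ record $S$, the tuple and the outcomes, and use $\mathcal R$ on $S$ and $\mathcal N'$ elsewhere.

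In both cases, assign arbitrary inputs to the measured sites. Then (14) holds.

### C. The Local Form of the Log-Likelihood

For each $(x,i)$, choose a peripheral input nearest to $\alpha_i^x$. Let $\Pi_i$ be its support projector and $W_i$ its output, suppressing $x$. By (14) and compactness, $\operatorname{Tr}\alpha_i^x\Pi_i^\perp\to0$ in mean. On the range of $\Pi_i$, the channel $\mathcal N$ outputs the fixed state $W_i$. Gentle measurement therefore gives
$$\mathbb E_{x,i}\|\rho^x-\rho^x_{-i}\otimes W_i\|_1\to0.\tag{16}$$

The conditional entropy of one site is uniformly continuous, whatever the dimension of the conditioning system [28]. Hence both $D(\rho^x\|\rho^x_{-i}\otimes\sigma)$ and $D(\rho_i^x\|\sigma)$ have mean $\chi+o(1)$. By (8) and (12), $D(\rho\|\rho_{-i}\otimes\sigma)$ has mean at least $\chi-o(1)$.

Adjoin $x$ as a classical register $X$, and consider the pair $(\rho_{XB^n},\rho_{XB_{-i}}\otimes\sigma)$. On average over $i$, its relative entropy drops by only $o(1)$ on restriction to $B^n$. The same holds on restriction to $XB_i$. Let $\ell_i=\log\rho-\log(\rho_{-i}\otimes\sigma)$. Two applications of Lemma 1(c) give
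$$\mathbb E_{x,i}\|(\ell_i-\log\rho_i^x+\log\sigma)(\rho^x)^{1/2}\|_2^2\to0.$$

Choose $\gamma=\gamma_n\to0$ slowly. Precisely, we require that $1/n$, the means in (14) and (16), and the mean of $\operatorname{Tr}\alpha_i^x\Pi_i^\perp$ all still vanish after multiplication by any fixed power of $1/\gamma$. On site $i$, put
$$S_i=\log(W_i+\gamma)-\log\sigma,$$
so that $\|S_i\|=O(\log(1/\gamma))$. For one-site states $W$ and $W'$,
$$\operatorname{Tr}W(\log(W+\gamma)-\log W)^2\le d\gamma,\qquad\|\log(W+\gamma)-\log(W'+\gamma)\|\le\frac{\|W-W'\|}\gamma.\tag{17}$$
It follows that
$$\mathbb E_{x,i}\|(\ell_i-S_i)(\rho^x)^{1/2}\|_2^2\to0.\tag{18}$$

Define the input operators
$$A_i=\mathcal N_i^{x*}(S_i),\qquad\Gamma_i=\mathcal N_i^{x*}(S_i^2)-A_i^2\ge0.$$
We claim that
$$\mathbb E_{x,i}\|\Pi_i(\Gamma_i-v(W_i))\Pi_i\|\to0.\tag{19}$$

Drop the index $i$ and let $S^0=\log W-\log\sigma$. Take unit vectors $\phi\in\operatorname{ran}\Pi$ and $\phi'\perp\phi$. Put $\phi_r=\phi\cos r+\phi'\sin r$ and $W_r=(1-r^2)W+r^2I/d$. The output $\mathcal N(\phi_r)$ has weight $O(r^2)$ on $\ker W$. By (6),
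$$\chi\ge\operatorname{Tr}\mathcal N(\phi_r)(\log W_r-\log\sigma)=\chi+2r\operatorname{Re}\langle\phi',\mathcal N^*(S^0)\phi\rangle+o(r).$$
Thus $\mathcal N^*(S^0)\Pi=\chi\Pi$. Also, $\Pi\mathcal N^*(O)\Pi=(\operatorname{Tr}WO)\Pi$ for every $O$. For a Stinespring isometry $J_0$ of $\mathcal N$, these two facts give
$$(S^0J_0\Pi)^\dagger(1-J_0J_0^\dagger)(S^0J_0\Pi)=v(W)\Pi.$$
By (17), $\|(S-S^0)J_0\Pi\|^2\le d\gamma$, while $\|S^0J_0\Pi\|^2=v(W)+\chi^2$ is bounded. So $S^0$ may be replaced by $S$ at a cost $O(\sqrt\gamma)$. Replacing $\mathcal N$ by $\mathcal N_i^x$ costs $o(1)$ in mean, by (14). This proves (19).

Finally, let $\bar v^x=\frac1n\sum_iv(W_i)$. We have $\mathbb E_x\|\frac1n\sum_i\rho_i^x-\sigma\|_2^2\le\operatorname{Tr}\rho Y_n\to0$. With (16), this shows that $\frac1n\sum_iW_i\to\sigma$ in probability. The convex hull of the pairs $(W,v(W))$, for peripheral $W$, is compact. Hence
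$$\mathbb E_x(V-\bar v^x)_+\to0.\tag{20}$$

### D. The Characteristic Function

For each $x$, let $J$ be the product of Stinespring isometries of the $\mathcal N_i^x$. Let $\xi$ purify $\alpha^x$ and put $\Psi=J\xi$. For fixed real $t$, define
$$u=t/\sqrt n,\qquad U(t)=\tau^{-\mathrm iu}\rho^{\mathrm iu},$$
and define $U_{-i}(t)$ in the same way from $\rho_{-i}$. Then $U_{-i}^\dagger U\Psi=(\rho_{-i}\otimes\sigma)^{-\mathrm iu}\rho^{\mathrm iu}\Psi$. By Lemma 1(b) and (18), the errors $\varepsilon_i=\|(U-U_{-i}e^{\mathrm iuS_i})\Psi\|$ satisfy
$$\sum_i\mathbb E_x\varepsilon_i^2\le u^2\,o(n)+O\big(nu^4\log^4(1/\gamma)\big)=o(1).\tag{21}$$

Let $S=\sum_iS_i$, $\Omega(t)=e^{-\mathrm iuS}U(t)\Psi$ and $\xi(t)=J^\dagger\Omega(t)$. For every $i$, the vector $\Omega(t)$ is within $\varepsilon_i$ of $e^{-\mathrm iu(S-S_i)}U_{-i}\Psi$. The unitary in this last expression does not act on site $i$. Together with (11) and (21), this gives
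$$\mathbb E_x\|\Omega(t)-J\xi(t)\|^2\to0,\qquad\|\Pi_i^\perp\xi(t)\|\le\|\Pi_i^\perp\xi\|+\varepsilon_i.\tag{22}$$

Let $\bar\Gamma=\frac1n\sum_i\Gamma_i$. We next show that
$$\mathbb E_x\|(\bar\Gamma-\bar v^x)\xi(t)\|\to0.\tag{23}$$
Put $K_i=\Gamma_i-v(W_i)$ and $K_i'=K_i-\Pi_iK_i\Pi_i$. The terms $\Pi_iK_i\Pi_i$ are handled by (19). Since $K_i'=K_i\Pi_i^\perp+\Pi_i^\perp K_i\Pi_i$, for $i\ne j$ we have
$$|\langle\xi(t),K_i'K_j'\xi(t)\rangle|=O(\log^4(1/\gamma))\,\|\Pi_i^\perp\xi(t)\|.$$
Expand $\|\frac1n\sum_iK_i'\xi(t)\|^2$. The diagonal terms contribute $O(n^{-1}\log^4(1/\gamma))$. The others vanish in mean, by (21), (22) and the choice of $\gamma$. This proves (23).

For real $r$, Taylor expansion gives
$$\mathcal N_i^{x*}(e^{\mathrm irS_i})=e^{\mathrm irA_i}e^{-r^2\Gamma_i/2}+O(|r|^3\|S_i\|^3).$$
Both operators being compared are contractions, so the errors add under tensor products. With $A=\sum_iA_i$ and $r=(t-t')/\sqrt n$, we obtain, in operator norm,
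$$J^\dagger e^{\mathrm irS}J=e^{\mathrm irA}e^{-(t-t')^2\bar\Gamma/2}+o(1).\tag{24}$$

Let $\phi_n$ be the characteristic function of $(L_\rho-a_n)/\sqrt n$, and put $\upsilon(t)=e^{\mathrm it(A-a_n)/\sqrt n}\xi(t)$. Applying (10), then (22), and then (24) and (23),
$$\begin{aligned}\phi_n(t-t')&=e^{-\mathrm ira_n}\,\mathbb E_x\langle U(t')\Psi,U(t)\Psi\rangle+o(1)\\&=e^{-\mathrm ira_n}\,\mathbb E_x\langle\xi(t'),J^\dagger e^{\mathrm irS}J\,\xi(t)\rangle+o(1)\\&=\mathbb E_x\,e^{-(t-t')^2\bar v^x/2}\langle\upsilon(t'),\upsilon(t)\rangle+o(1).\end{aligned}$$
By (20), therefore,
$$e^{(t-t')^2V/2}\phi_n(t-t')=\mathbb E_x\,e^{-(t-t')^2(\bar v^x-V)_+/2}\langle\upsilon(t'),\upsilon(t)\rangle+o(1).$$
The expectation on the right is a positive semidefinite kernel in $(t',t)$, being an average of products of Gaussian kernels and Gram kernels. The error tends to zero pointwise and is bounded on compact sets.

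Integrate against $\overline{w(t')}\,w(t)$, where $w$ is continuous with compact support. The left side becomes the expectation of a continuous function of $(L_\rho-a_n)/\sqrt n$ that vanishes at infinity, by the Riemann–Lebesgue lemma. In the limit we may thus replace $\phi_n$ by the Fourier transform $\phi_\mu$ of $\mu$.

Hence the continuous function $e^{t^2V/2}\phi_\mu(t)$ is positive definite. By Bochner's theorem it is the Fourier transform of a finite positive measure. So $\mu$ is the convolution of that measure with the law of $\sqrt VG$. ∎
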